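# Adaptive experiments for policy learning: The gain in sample size is at most quadratic, and can be nearly so

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an adaptive experiment can improve on the best randomized trial when the goal is to learn a near-optimal treatment rule from a given class. Contexts are i.i.d., outcomes lie in $[0,1]$, and performance is worst-case expected suboptimality with no outcome model.

Consider any class of deterministic policies over countably many treatments, and any known context distribution. We show that if an adaptive experiment attains suboptimality $r$ with $T$ units, then one fixed behavior policy attains $160r$ with $T+192rT^2$ units. This quadratic law is tight up to logarithmic factors, already for experiments with two batches.

The gain occurs for *nested* classes, in which the components of a treatment are personalized at increasingly fine levels. For nested classes of fixed depth whose groups at each level are equally likely, we determine the minimax rate for every number of batches, up to logarithmic factors. For example, suppose one of $K/2$ drugs must be chosen for everyone, and one of its two doses for each of $d$ patient types. Two batches then attain $\widetilde O(\sqrt{(d+K)/T})$, while every non-adaptive design suffers order $\min\{1,\sqrt{dK/T}\}$. In a Lipschitz version of this example, adaptivity improves the exponent of $T$.

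## 1 Introduction

Policy learning uses data to choose a rule that assigns treatments according to individual characteristics (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The data are triples $(X_t,A_t,Y_t)$, $t\le T$, of contexts, treatments and outcomes. The aim is to compete with the best rule $\pi^*$ in a class $\Pi$. An experimenter can collect such data in two ways.

(a) **Randomized trials.** Treatments are assigned without looking at any outcome. The design may be stratified, unbalanced or otherwise tailored to $\Pi$.

(b) **Adaptive experiments.** Later assignments depend on earlier outcomes, after every unit or between a few batches.

Jin, Ren, Yang and Wang (2022) showed that a pessimistic learner needs the data to cover only $\pi^*$. Their bound depends on the complexity of $\Pi$ and on the propensities of the optimal actions, however rarely the other actions are taken. They raise the follow-up question of how to design the behavior policy so as to profit from this. In principle, an adaptive experiment could steer its overlap toward $\pi^*$. With $K$ treatments, this would raise the relevant propensities from $1/K$ to a constant and save a factor $K$ in sample size.

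The obstacle is that one must know something about $\pi^*$ in order to steer toward it. Existing methods obtain this knowledge by evaluating policies and discarding the bad ones. If all policies are nearly tied, nothing can be discarded. The worst-case guarantee is then of order $\sqrt{K\log|\Pi|/T}$, which uniform randomization also achieves. For the class of all policies on finitely many contexts, this rate cannot be improved beyond logarithmic factors. It is thus natural to suspect that adaptivity helps only on easy instances.

We show that the full factor $K$ can be saved in the worst case, up to logarithms and with no outcome model. We also find the largest saving that any policy class allows.

### 1.1 Multilevel experimentation

Many decisions have a shared part and a personalized part. Our running example is a health system that must adopt one of $K/2$ drugs, and may then choose between two doses separately for each of $d$ patient types.

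Learning the dosing rule of one drug to accuracy $\varepsilon$ takes about $d/\varepsilon^2$ units. Estimating the *value* of its best dosing rule takes only about $1/\varepsilon^2$ units, if those units are spread very unevenly over the types. Our first batch does this for all drugs at once, by letting each drug concentrate on its own random subsets of types. The second batch learns the dosing rule of the winner. Table 1 compares the rates.

| Design | Result | Suboptimality |
|---|---|---|
| Uniform randomization (Zhou et al., 2023; Jin et al., 2022) | upper bound | $\sqrt{dK/T}$ |
| Adaptive policy elimination (Li et al., 2022) | worst-case guarantee | $\sqrt{dK/T}$ |
| Any randomized trial (**this work**) | lower bound | $\sqrt{dK/T}$ |
| Two batches (**this work**) | upper bound | $\sqrt{(d+K)/T}$ |
| Any adaptive experiment (**this work**) | lower bound | $\sqrt{(d+K)/T}$ |

*Table 1: The running example with equally likely types and $T\ge dK$, ignoring logarithmic factors.*

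### 1.2 Preview of contributions

(i) For nested classes of fixed depth, we give an experiment with $b$ batches and suboptimality $\widetilde O(\sqrt{\mathsf C_b/T})$, where $\mathsf C_b$ is an explicit combinatorial quantity (Theorem 4.1). It needs no knowledge of the context distribution.

(ii) When the groups at each level are equally likely, we prove a matching lower bound for every $b$, including full adaptivity (Theorem 4.3). For every $b$, there are classes on which one more batch saves a polynomial factor (Corollary 4.5).

(iii) In a Lipschitz model with $p$ uniformly distributed covariates, $q$ shared continuous parameters and a personalized binary choice, a second batch improves the rate from $T^{-1/(2+p+q)}$ to $T^{-1/(2+\max\{p,q\})}$, up to logarithms (Corollary 4.6). A polynomial gain also holds when competing with all rules that use a few of the $K$ treatments, if the output may use logarithmically more (Corollary 4.7).

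(iv) For *every* class of deterministic policies over countably many treatments and every known context distribution, adaptivity gains at most quadratically in sample size, up to a constant factor in accuracy (Theorem 5.1). Two batches attain this limit up to logarithms (Corollary 5.2).

## 2 Background

### 2.1 Data collecting process

The contexts $X_1,\dots,X_T$ are i.i.d. from $P_X$. Unit $t$ receives a treatment $A_t\in\mathcal A$. Its outcome $Y_t\in[0,1]$ is drawn independently of the past, from an unknown law that depends on $(X_t,A_t)$ and has mean $\mu(X_t,A_t)$. These laws are unrestricted, except in Corollary 4.6.

**Definition 2.1.** A *$b$-batch experiment* has a random seed and splits the units into at most $b$ consecutive batches. The length of a batch is determined by the seed and the earlier batches. The treatment $A_t$ is a function of the seed, the contexts $X_1,\dots,X_t$, and the outcomes of completed batches. At the end, the experiment outputs a policy $\widehat\pi:\mathcal X\to\mathcal A$.

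We call the case $b=1$ a *randomized trial*. We write $b=\infty$ when there is no limit on the number of batches.

### 2.2 Policy learning and the performance metric

The value of a policy is $Q(\pi)=\mathbb E[\mu(X,\pi(X))]$, and its suboptimality is $\mathcal L(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi)$. For fixed $\Pi$ and $P_X$, define

$$
\mathcal R_b(T)=\inf_{b\text{-batch experiments}}\ \sup_{\text{outcome laws}}\mathbb E\,\mathcal L(\widehat\pi),
\qquad
N_b(\varepsilon)=\min\{T:\mathcal R_b(T)<\varepsilon\}.
$$

The infimum allows experiments that know $P_X$ and output policies outside $\Pi$, so our lower bounds cover these. Our learners output members of $\Pi$, except in Corollary 4.7.

We write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. For $|\gamma|\le1/4$,

$$
\mathrm{kl}(\tfrac12+\gamma\,\|\,\tfrac12)\le4\gamma^2,
\qquad
\mathrm{kl}(\tfrac12\,\|\,\tfrac12+\gamma)\le\tfrac83\gamma^2. \tag{1}
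$$

### 2.3 Nested policy classes

**Definition 2.2.** Let $L\ge1$. Let $\mathcal G_0=\{\mathcal X\},\mathcal G_1,\dots,\mathcal G_L$ be finite partitions of $\mathcal X$ into *groups*, each partition refining the previous one. Let $\mathcal A=[k_0]\times\dots\times[k_L]$ with $k_L\ge2$. The *nested class of depth $L$* consists of all policies $\pi=(\pi_0,\dots,\pi_L)$ such that $\pi_j$ is constant on each group of $\mathcal G_j$.

For instance, $\pi_0$ may be a national decision, $\pi_1$ a regional one and $\pi_2$ an individual one. Write

$$D_j=|\mathcal G_j|,\qquad K_i=k_ik_{i+1}\cdots k_L,\qquad K=K_0 .$$

The *$b$-batch complexity* of the class is

$$
\mathsf C_b=\min_{\mathcal I}\ \max_{[i,j]\in\mathcal I}D_jK_i, \tag{2}
$$

where $\mathcal I$ ranges over partitions of $\{0,\dots,L\}$ into at most $b$ intervals. Thus $\mathsf C_1=D_LK$, and $\mathsf C_b=\mathsf C_\infty=\max_jD_jK_j$ for $b\ge L+1$. In the running example, $\mathsf C_1=dK$ and $\mathsf C_2=\max\{K,2d\}$.

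### 2.4 Related work

*Policy learning from given data.* Zhou et al. (2023) treat multiple actions. Zhan et al. (2021) and Bibaut et al. (2021) treat adaptively collected data, and Jin et al. (2022) remove uniform overlap. In these works the behavior policy is given, so they do not compare the best adaptive design with the best fixed one.

*Designing experiments for policy choice.* Kasy and Sautmann (2021) and Krishnamurthy et al. (2023) propose adaptive designs. Li et al. (2022) give instance-dependent guarantees for finite classes. When all policies are tied, their bound in the running example is of order $K\log|\Pi|/\varepsilon^2$. Lee et al. (2023) obtain an additive dependence on the numbers of contexts and arms, by assuming that the reward matrix has few distinct rows. We restrict only the policies.

*The power of adaptivity.* Without contexts, adaptivity saves only a logarithmic factor in the worst case (Even-Dar et al., 2002). The closest work is by Maiti, Xu and Jamieson (2026). They construct a linear bandit with a polynomial gain, using norm estimation to screen parts of the action set. We share their idea of screening by optimal value before learning. In our setting the experimenter cannot choose the contexts, and all drugs compete for the same arrivals. Beyond a separation, we obtain the largest possible gain and the rate for each number of batches.

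*Estimating optimal values.* It is known that an optimal value can be cheaper to estimate than an optimal rule. See Blum and Hu (2018), Kong et al. (2020) and arXiv:2612.11476. Our estimator is a multilevel Monte Carlo estimator (Giles, 2008), with the randomized telescoping of Rhee and Glynn (2015). Giles and Goda (2019) and Syed and Wang (2023) apply such estimators to nested expectations, with a simulator that can be queried freely. Here the estimator must be realized by a single behavior policy per batch.

## 3 Multilevel experimentation

### 3.1 What makes screening difficult?

In the running example, the best value of a drug is an average over types of a maximum over doses. Uniform randomization gives about $T/(dK)$ observations to each type–treatment pair. The maximum of two noisy estimates then has a bias of order $\sqrt{dK/T}$, which averaging over types does not remove. Giving each drug only a few types removes the bias, but creates a large sampling error.

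We therefore use all scales at once. Each drug is tried at a low rate on every type, and at $2^s$ times that rate on a random $2^{-s}$ fraction of the types, for each $s$. Every scale estimates the change in bias relative to the previous one. All scales use about the same number of units and contribute about the same variance.

### 3.2 Construction of the estimators

Let $p_u=P_X(u)$. For $u\in\mathcal G_j$, define continuation values by

$$
\begin{aligned}
W(u,a_{0:L})&=\mathbb E[\mathbf 1\{X\in u\}\mu(X,a_{0:L})] &&(j=L),\\
V(u,a_{0:j-1})&=\max_{a_j}W(u,a_{0:j}),\\
W(u,a_{0:j})&=\sum_{v\in\mathcal G_{j+1},\,v\subseteq u}V(v,a_{0:j}) &&(j<L).
\end{aligned}
$$

Then $\max_{\pi\in\Pi} Q(\pi)=V(\mathcal X,\emptyset)$.

Let $\kappa_j=\lceil\log_2k_j\rceil$. Let $\lambda$ be the smallest odd integer that is at least $\max\{3,\ \sum_j\kappa_j,\ \log(LD_LT)\}$. Set

$$
\eta=\lambda^{-1}(6\lambda^2)^{-L},\qquad n=\tfrac12\lfloor T/(L+1)\rfloor .
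$$

Each batch has $2n$ units and uses the first $N$ of them, where $N\sim\mathrm{Poisson}(n)$ is drawn independently.

We define estimators $\widehat W$ and $\widehat V$ recursively. They carry an integer index $h\ge0$, and a larger index means a cheaper and noisier estimate. Every occurrence of an estimator below is a fresh call, with its own coins and its own units.

1. For $u\in\mathcal G_L$, the call $\widehat W(u,a;h)$ is a *probe*. It claims each unit of group $u$ with probability $2^{-h}\eta$ and gives it treatment $a$. It returns the sum of the resulting outcomes divided by $2^{-h}\eta n$.

2. For $v\in\mathcal G_j$, the call $\widehat V(v,a_{0:j-1};h)$ returns the maximum over $a_j$ of the median of $\lambda$ calls to $\widehat W(v,a_{0:j};h+\kappa_j)$.

3. For $u\in\mathcal G_j$ with $j<L$, suppressing the argument $a_{0:j}$,

$$
\widehat W(u;h)=\sum_{v\in\mathcal G_{j+1},\,v\subseteq u}\Big[\widehat V(v;h)+\sum_{g=0}^{h-1}2^{h-g}\,\xi_{v,g}\big\{\widehat V(v;g)-\widehat V(v;g+1)\big\}\Big]. \tag{3}
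$$

Here the $\xi_{v,g}$ are independent $\mathrm{Bernoulli}(2^{g-h})$ coins. The two calls in braces are made only if $\xi_{v,g}=1$.

### 3.3 The experiment

Take a partition $\mathcal I$ attaining (2). Run one batch for each interval $[i,j]\in\mathcal I$, in increasing order. When that batch starts, the components $\widehat\pi_{0:i-1}$ have already been fixed.

For every $u\in\mathcal G_j$ and every $a_{i:j}$, let $M(u,a_{i:j})$ be the median of $\lambda$ calls to

$$\widehat W\big(u,(\widehat\pi_{0:i-1}(u),a_{i:j});\ \kappa_i+\dots+\kappa_j\big).$$

Choose $\widehat\pi_{i:j}$ to maximize $\sum_{u\in\mathcal G_j}M(u,\pi_{i:j}(u))$ subject to the nesting constraints. This is a dynamic program on the tree of groups.

All coins are tossed before the batch begins, so the list of probes is known in advance. The *load* of a group $u\in\mathcal G_L$ is the sum of the claiming probabilities of its probes. If every load is at most one, each unit is sent to at most one probe with the prescribed probabilities. Unclaimed units receive an arbitrary treatment and are ignored. The batch therefore runs one fixed behavior policy. If some load exceeds one, or if $N>2n$, the batch *fails* and $\widehat\pi_{i:j}$ is chosen arbitrarily.

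## 4 Nested classes: rates for every number of batches

### 4.1 Upper bound

**Theorem 4.1.** *Let $\Pi$ be a nested class of depth $L$, and let $1\le b\le\infty$. The experiment of Section 3 has at most $b$ batches and outputs $\widehat\pi\in\Pi$. For every $P_X$ and all outcome laws,*

$$
\mathbb E\,\mathcal L(\widehat\pi)\le C_L(\log2T)^{(3L+1)/2}\sqrt{\mathsf C_b/T},
$$

*where $C_L$ depends only on $L$.*

We use a standard property of medians.

**Lemma 4.2.** *Let $\lambda\ge3$ be odd. For each of at most $2^\lambda$ indices $a$, let $M_a$ be the median of $\lambda$ independent variables with mean $\theta_a$ and variance at most $s^2$. Then $\mathbb E\max_a(M_a-\theta_a)^2\le48s^2$.*

*Proof.* Assume $s>0$. If $|M_a-\theta_a|>ts$, then at least half of the variables deviate by more than $ts$. By Chebyshev's inequality and a union bound, this has probability at most $(2/t)^\lambda$ for $t\ge1$. Hence $\mathbb P(\max_a|M_a-\theta_a|>ts)\le(4/t)^\lambda$. Integrating gives the bound $s^2\{16+32/(\lambda-2)\}\le 48s^2$. ∎

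*Proof of Theorem 4.1.* We may assume $T\ge\max\{\mathsf C_b,L+1\}$, since otherwise the bound is trivial for large $C_L$. As $K$ and $D_L$ are at most $\mathsf C_b$, we have $\lambda\le C_L\log2T$. Every index $h$ in use is at most $\sum_j\kappa_j\le\lambda$.

Fix a batch $[i,j]$ and condition on the earlier batches. In Steps 1–3 we analyze an *ideal* batch, in which every probe receives its own independent Poisson sample whatever the loads are. By Poisson thinning, the real and ideal batches can be coupled to agree unless the batch fails.

**Step 1: variance.** Define deterministic targets as follows. Set $\overline W=W$ on $\mathcal G_L$, and

$$
\overline V(v,a_{0:l-1})=\max_{a_l}\overline W(v,a_{0:l}),
\qquad
\overline W(u,a_{0:l})=\sum_{v\in\mathcal G_{l+1},\,v\subseteq u}\mathbb E\,\widehat V(v,a_{0:l};0)\quad(l<L).
$$

The expectation of (3) telescopes, so $\mathbb E\,\widehat W(\cdot\,;h)=\overline W(\cdot)$ for *every* $h$. Put

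$$\sigma_l^2=48\,(336\lambda)^{L-l}\,2^{\kappa_l+\dots+\kappa_L}/(n\eta).$$

We claim that for $v\in\mathcal G_l$ and all indices in use,

$$
\mathrm{Var}\,\widehat W(v;h)\le 2^{h-\kappa_l}\sigma_l^2p_v/48,
\qquad
\mathbb E\{\widehat V(v;h)-\overline V(v)\}^2\le2^h\sigma_l^2p_v. \tag{4}
$$

A probe is a normalized compound Poisson sum with summands in $[0,1]$. Its variance is at most $2^hp_v/(n\eta)$, which is the first bound for $l=L$. At any level, the first bound implies the second by Lemma 4.2.

Suppose the second bound holds at level $l+1$. In (3), the term $\widehat V(v;h)$ has variance at most $2^h\sigma_{l+1}^2p_v$. The $g$-th correction has second moment at most

$$
2^{h-g}\cdot2\,(2^g+2^{g+1})\,\sigma_{l+1}^2p_v=6\cdot2^h\sigma_{l+1}^2p_v .
$$

All terms are independent. So for $u\in\mathcal G_l$,

$$\mathrm{Var}\,\widehat W(u;h)\le(1+6h)\,2^h\sigma_{l+1}^2p_u\le7\lambda\,2^h\sigma_{l+1}^2p_u .$$

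This is the first bound at level $l$, and (4) follows by induction.

**Step 2: bias.** Applying (4) with $h=0$ gives $|\mathbb E\,\widehat V(v;0)-\overline V(v)|\le\sigma_l\sqrt{p_v}$ for $v\in\mathcal G_l$. Also, $|\overline V-V|\le\max_{a_l}|\overline W-W|$. By induction from level $L$, every $u\in\mathcal G_j$ satisfies

$$
\max_{a_{0:j}}|\overline W(u,a_{0:j})-W(u,a_{0:j})|\le\sum_{l>j}\ \sum_{v\in\mathcal G_l,\,v\subseteq u}\sigma_l\sqrt{p_v}. \tag{5}
$$

**Step 3: the loss of one batch.** Let $F_j(\pi_{0:j})=\sum_{u\in\mathcal G_j}W(u,\pi_{0:j}(u))$. This is the best value among completions of $\pi_{0:j}$ in $\Pi$. Let $F_{-1}=\max_{\pi\in\Pi} Q(\pi)$. The *loss* of the batch is

$$F_{i-1}(\widehat\pi_{0:i-1})-F_j(\widehat\pi_{0:j})\in[0,1],$$

and the losses of all batches sum to $\mathcal L(\widehat\pi)$.

Since $\widehat\pi_{i:j}$ maximizes the estimated objective, the loss is at most $2\sum_{u\in\mathcal G_j}\max_{a_{i:j}}|M-W|$. By (4) and Lemma 4.2,

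$$\mathbb E\max_{a_{i:j}}(M-\overline W)^2\le2^{\kappa_i+\dots+\kappa_{j-1}}\sigma_j^2p_u\le\sigma_i^2p_u .$$

Together with (5), the expected ideal loss is at most

$$
2\sigma_i\sum_{u\in\mathcal G_j}\sqrt{p_u}+2\sum_{l>j}\sigma_l\sum_{v\in\mathcal G_l}\sqrt{p_v}
\ \le\ 2\sigma_i\sqrt{D_j}+2\sum_{l>j}\sigma_l\sqrt{D_l}. \tag{6}
$$

We have $\sigma_l^2\le C_L\lambda^{3L+1}K_l/T$. Moreover $D_jK_i\le\mathsf C_b$, and $D_lK_l\le\mathsf C_b$ for every $l$. Hence (6) is at most $C_L\lambda^{(3L+1)/2}\sqrt{\mathsf C_b/T}$.

**Step 4: failure is unlikely.** Fix $u_L\in\mathcal G_L$, and let $u_l\in\mathcal G_l$ be the group containing it. Give a call with index $h$ the weight $2^{-h}$. Let $\Lambda_l$ be the total weight of the calls to $\widehat W$ at $u_l$. Then $\Lambda_j\le\lambda$, and the load of $u_L$ is $\eta\Lambda_L$.

Condition on the calls to $\widehat W$ at $u_l$. Let $S$ be the total weight of the calls to $\widehat V$ that they make at $u_{l+1}$. By (3), $S$ is a sum of independent variables in $[0,3/2]$, and $\mathbb ES\le(1+3\lambda/2)\Lambda_l$. Therefore

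$$\mathbb Ee^{2S/3}\le\exp\{2(e-1)\,\mathbb ES/3\},$$

so $S\le2\,\mathbb ES+3\lambda/2$ with probability at least $1-e^{-\lambda}$.

A call to $\widehat V$ makes calls to $\widehat W$ of at most $\lambda$ times its own weight. On the event above, it follows that

$$\Lambda_{l+1}\le\lambda S\le6\lambda^2\max\{\Lambda_l,1\}.$$

Iterating gives $\Lambda_L\le1/\eta$. By a union bound, all loads are at most one with probability at least $1-LD_Le^{-\lambda}\ge1-1/T$. Finally, $\mathbb P(N>2n)\le1/n$ by Chebyshev's inequality.

Failure thus adds at most $1/T+1/n$ to the expected loss. Summing over at most $L+1$ batches proves the theorem. ∎

### 4.2 Minimax lower bound

**Theorem 4.3.** *Let $\Pi$ be a nested class of depth $L$, and suppose $P_X(u)=1/D_j$ for every $j$ and $u\in\mathcal G_j$. Then for all $1\le b\le\infty$,*

$$
\mathcal R_b(T)\ge2^{-L-5}\min\big\{1,\sqrt{\mathsf C_b/T}\big\}.
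$$

We prove a slightly more flexible statement, which we reuse below.

**Lemma 4.4.** *Let $\mathcal G_0,\dots,\mathcal G_L$ be nested partitions of a set $\mathcal X_0\subseteq\mathcal X$, with $P_X(u)\le\alpha/D_j$ for $u\in\mathcal G_j$. Let $\mathcal A$ be any treatment set, with a labeling $\mathrm{lab}:\mathcal A\to[k_0]\times\dots\times[k_L]$. Draw $\pi^\circ$ uniformly from the label-valued nested class on $\mathcal X_0$. Let outcomes be Bernoulli with mean*

$$
\tfrac12+\gamma\,\varphi(x,a)\,\mathbf 1\{x\in\mathcal X_0,\ \mathrm{lab}(a)=\pi^\circ(x)\},
$$

*where $\varphi$ is a fixed function with values in $[0,1]$, and $0<\gamma\le2^{-L-3}\min\{1,\sqrt{\mathsf C_b/(\alpha T)}\}$. Then every $b$-batch experiment satisfies*

$$\mathbb P\{\mathrm{lab}(\widehat\pi(x))\ne\pi^\circ(x)\}\ge1/4\qquad\text{for all }x\in\mathcal X_0 .$$

*Proof.* Call unit $t$ a *hit in $u$* if $X_t\in u$ and $\mathrm{lab}(A_t)=\pi^\circ(X_t)$. Let $\mathbb P$ be the joint law of $\pi^\circ$, the seed and the data. For a group $v$, let $\mathbb P^v$ be the same law with the mean outcome reset to $1/2$ on $v$.

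Suppose $v\in\mathcal G_i$. Under $\mathbb P^v$, the components $\pi^\circ_i,\dots,\pi^\circ_L$ on $v$ affect nothing, so they are independent of the seed and the data. Hence, for $x\in v$ and every group $u\subseteq v$,

$$
\mathbb P^v\{\mathrm{lab}(\widehat\pi(x))=\pi^\circ(x)\}\le\frac1{K_i}\le\frac12,
\qquad
\mathbb E^v[\text{number of hits in }u]\le\frac{Tp_u}{K_i}. \tag{7}
$$

It therefore suffices to find, for each $x$, a group $v\ni x$ with $\mathrm{TV}(\mathbb P,\mathbb P^v)\le1/4$.

**Case $b\ge L+1$.** Choose $i$ with $D_iK_i=\mathsf C_b$, and let $v\in\mathcal G_i$. The chain rule, (1) and (7) give

$$\mathrm{KL}(\mathbb P^v\|\mathbb P)\le\tfrac83\gamma^2\alpha T/\mathsf C_b .$$

Pinsker's inequality then gives $\mathrm{TV}(\mathbb P,\mathbb P^v)\le1/4$.

**Case $b\le L$.** Set $i_1=0$. Given $i_s$, let $i_{s+1}$ be the smallest $j\in[i_s,L]$ with $D_jK_{i_s}\ge\mathsf C_b$. Such a $j$ exists for every $s\le b$. Otherwise, the nonempty intervals among

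$$[i_1,i_2-1],\ \dots,\ [i_{s-1},i_s-1],\ [i_s,L]$$

would form a partition contradicting (2).

Let $\mathcal H_s$ be generated by $\pi^\circ$, the seed, all $T$ contexts, and the outcomes of the first $s$ batches. Let $\tau_s$ be the largest total variation distance on $\mathcal H_s$ between $\mathbb P$ and $\mathbb P^u$, over all groups $u$ at levels $\ge i_{s+1}$. Then $\tau_0=0$.

Fix such a group $u$, and let $v\in\mathcal G_{i_s}$ contain it. The number $H$ of hits in $u$ during batch $s$ is $\mathcal H_{s-1}$-measurable. By (1) and Pinsker's inequality, the conditional laws of that batch's outcomes under $\mathbb P$ and $\mathbb P^u$ are within total variation $\min\{1,\sqrt{2\gamma^2H}\}$. Hence

$$
\begin{aligned}
\mathrm{TV}_{\mathcal H_s}(\mathbb P,\mathbb P^u)
&\le\tau_{s-1}+\mathbb E\min\{1,\sqrt{2\gamma^2H}\}\\
&\le2\tau_{s-1}+\sqrt{2\gamma^2\,\mathbb E^vH}\\
&\le2\tau_{s-1}+\gamma\sqrt{2\alpha T/\mathsf C_b}.
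\end{aligned}
$$

The second line replaces $\mathbb P$ by $\mathbb P^v$ on $\mathcal H_{s-1}$ and uses Jensen's inequality. The third uses (7), together with $p_u\le\alpha/D_{i_{s+1}}$ and $D_{i_{s+1}}K_{i_s}\ge\mathsf C_b$.

It follows that $\tau_b\le2^b\gamma\sqrt{2\alpha T/\mathsf C_b}<1/4$. Since $i_{b+1}\le L$, the group of $\mathcal G_L$ containing $x$ has the required property. ∎

*Proof of Theorem 4.3.* Apply the lemma with $\mathcal X_0=\mathcal X$, $\alpha=1$, $\varphi\equiv1$, the identity labeling and the largest allowed $\gamma$. Then $\mathcal L(\widehat\pi)=\gamma\,P_X(\widehat\pi\ne\pi^\circ)$, whose expectation is at least $\gamma/4$. ∎

### 4.3 Consequences

For fixed depth and equally likely groups, the two theorems show that the sample complexity with $b$ batches is $\mathsf C_b/\varepsilon^2$, up to logarithmic factors, for all sufficiently small $\varepsilon$. The next result describes how this depends on $b$.

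**Corollary 4.5 (the value of each batch).** *Every nested class has $\mathsf C_b\le K^{1/b}\,\mathsf C_\infty$. If $k_j=k$ and $D_j=k^j$ for all $j$, then*

$$
\mathsf C_b=k^{\lceil(L+1)/b\rceil-1}\,\mathsf C_\infty,\qquad K=k^{L+1}.
$$

*So the exponent $1/b$ cannot be lowered. For $L=b$, one more batch reduces the complexity by the factor $K^{1/(b+1)}$.*

*Proof.* An interval $[i,j]$ costs $D_jK_j\cdot k_i\cdots k_{j-1}$. Form the intervals from left to right, each as long as possible subject to $k_i\cdots k_{j-1}\le K^{1/b}$. Every interval except the last has $k_i\cdots k_j>K^{1/b}$, so there are at most $b$ intervals. In the special case, $[i,j]$ costs $Kk^{j-i}$, and it is optimal to make the lengths as equal as possible. ∎

**Corollary 4.6 (adaptivity changes the exponent).** *Let $p,q\ge1$, let $P_X$ be uniform on $[0,1]^p$, and let $\mathcal A=[0,1]^q\times\{1,2\}$. Let $\Pi$ contain all policies $x\mapsto(\theta,z(x))$ with $\theta$ constant. Restrict to outcome laws for which $\mu(\cdot,\cdot,z)$ is $1$-Lipschitz in the sup norm for each $z$. Then, for constants depending only on $p$ and $q$,*

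$$
c\,T^{-1/(2+s_b)}\le\mathcal R_b(T)\le C\,T^{-1/(2+s_b)}\log^2(2T),
$$

*where $s_1=p+q$, and $s_b=\max\{p,q\}$ for $2\le b\le\infty$.*

*Proof.* Let $G=\lceil T^{1/(2+s_b)}\rceil$, and cut both cubes into cells of side $1/G$. Restrict $\theta$ to cell centers, and $z(\cdot)$ to be constant on cells. This loses at most $2/G$ in value. It gives a nested class with $D_1=G^p$, $k_0=G^q$ and $k_1=2$, so $\mathsf C_b=2G^{s_b}$. Theorem 4.1 gives the upper bound.

For the lower bound, label $(\theta,z)$ by the cell of $\theta$ and by $z$. On either cube, let $\psi$ equal $1-2G\|\cdot-\text{center}\|_\infty$ on each cell. Apply Lemma 4.4 with $\alpha=1$, $\varphi(x,\theta,z)=\psi(x)\psi(\theta)$ and $\gamma=1/(16G)$. This $\gamma$ is allowed because $\mathsf C_b/T\ge G^{-2}$.

The resulting mean is $1$-Lipschitz, because $\psi$ is $2G$-Lipschitz and vanishes on cell boundaries. Some policy in $\Pi$ attains the mean $\tfrac12+\gamma\psi(x)$ at every $x$, and no treatment does better. A wrong label loses $\gamma\psi(x)$. Hence $\mathcal R_b(T)\ge\gamma\,\mathbb E\psi(X)/4=\gamma/\{4(p+1)\}$. ∎

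The gain also extends to a common constraint that is not nested, namely a limit on the number of treatments offered.

**Corollary 4.7 (small menus).** *Let $\mathcal X=[d]$, $\mathcal A=[K]$, $2\le m\le K$ and $T\ge2$. Let $\Pi$ contain all policies that use at most $m$ distinct treatments. For uniform $P_X$,*

$$\mathcal R_1(T)\ge2^{-6}\min\{1,\sqrt{dK/(2T)}\}.$$

*For every $P_X$, an adaptive experiment outputs a policy that uses at most $\lceil m\log T\rceil+1$ treatments and satisfies*

$$
\mathbb E\,\mathcal L(\widehat\pi)\le C\log^{5/2}(2T)\sqrt{m^3(d+K)/T}.
$$

*Proof.* For the lower bound, pair up the treatments and apply Lemma 4.4 with $k_0=\lfloor K/2\rfloor$ and $k_1=2$. Set $\varphi=0$ on a leftover treatment and $\varphi=1$ otherwise. The planted policy uses at most two treatments, so it lies in $\Pi$.

For the upper bound we use the greedy argument of Nemhauser et al. (1978). Start from a constant policy $\pi^{(0)}$, and run $J=\lceil m\log T\rceil$ stages of $\lfloor T/J\rfloor$ units each. The bound is trivial if $T<J$.

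In stage $s+1$, let the treatment $(a,1)$ mean "give $a$", and let $(a,2)$ mean "follow $\pi^{(s)}$". Apply Theorem 4.1 with $L=1$ and $b=2$ to these treatments. It returns a policy $\pi^{(s+1)}$ that uses at most one new treatment and satisfies

$$
\mathbb E[Q(\pi^{(s+1)})\mid\pi^{(s)}]\ge Q(\pi^{(s)})+\max_a\mathbb E_X\{\mu(X,a)-\mu(X,\pi^{(s)}(X))\}_+-\varepsilon',
$$

where $\varepsilon'=C\log^2(2T)\sqrt{(d+K)J/T}$. An optimal policy uses at most $m$ treatments, so the maximum is at least $\mathcal L(\pi^{(s)})/m$. Therefore

$$\mathbb E\mathcal L(\pi^{(s+1)})\le(1-1/m)\,\mathbb E\mathcal L(\pi^{(s)})+\varepsilon',$$

and $\mathbb E\mathcal L(\pi^{(J)})\le1/T+m\varepsilon'$. ∎

## 5 General classes: the quadratic limit

With $K$ treatments, a simple limit on the gain follows from the replay method of Li et al. (2011). Run a uniform trial on $2KT$ units. Pass a unit to the adaptive experiment only if it received the treatment that the experiment would have chosen. Each unit is accepted with probability $1/K$, independently of its context. A Chernoff bound gives

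$$\mathcal R_1(2KT)\le\mathcal R_\infty(T)+e^{-T/4}.$$

The running example with $d=K$ attains this factor $K$, up to logarithms. We now give a limit that does not involve the number of treatments.

**Theorem 5.1.** *Let $\mathcal A$ be countable, let $\Pi$ be any nonempty class of deterministic policies, and fix $P_X$. Suppose some adaptive experiment with $T$ units has $\mathbb E\mathcal L(\widehat\pi)\le r$ for all outcome laws, where $r>0$. Then there are a fixed behavior policy $e$ and a learner with outputs in $\Pi$, both of which may depend on $P_X$, with the following property. From any $n\ge T+192rT^2$ i.i.d. units collected under $e$, the learner has expected suboptimality at most $160r$ for all outcome laws.*

The proof extracts two objects from the adaptive experiment. The first is a behavior policy under which any one pair of policies can be compared. The second is a small cover of $\Pi$, obtained by a standard local packing argument.

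*Proof.* **Step 1: the behavior policy.** Run the adaptive experiment with fair-coin outcomes, and call the resulting law $\mathbb P_0$. Define

$$
e(x,a)=\frac1T\sum_{t=1}^T\mathbb P_0(A_t=a\mid X_t=x),
\qquad
\beta=\frac1{32rT},
\qquad
w=\frac{\beta}{\max\{e,\beta\}}.
$$

For $\pi,\pi'\in\Pi$, let $\delta(x,a)=\mathbf 1\{a=\pi(x)\}-\mathbf 1\{a=\pi'(x)\}$, and put

$$\Delta(\pi,\pi')=\mathbb E\sum_aw(X,a)\,|\delta(X,a)| .$$

We claim that $\Delta(\pi,\pi')\le16r$ for every pair.

Suppose not, and set $\zeta=16r/\Delta<1$. Let $\mathbb P_\pm$ be the laws of the experiment under Bernoulli outcomes with means $\tfrac12\pm\zeta w\delta/4$. Under the plus sign, $\pi$ is optimal among all policies. Under the minus sign, so is $\pi'$. Hence every policy has two nonnegative suboptimalities, and they sum to $\zeta\Delta/4=4r$.

Since $ew\le\beta$, the chain rule and (1) give

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\frac83\cdot\frac{T\zeta^2\beta\Delta}{16}\le\frac1{12}.
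$$

By Pinsker's inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2/\sqrt{24}<1/2$. The two expected suboptimalities therefore sum to at least $4r(1-\mathrm{TV})>2r$. This contradicts the hypothesis and proves the claim.

**Step 2: the cover.** Let $\mathrm{dis}(\pi,\pi')=P_X(\pi\ne\pi')$. Fix $\rho\ge32r$, and put $\gamma=8r/\rho\le1/4$. For $\pi\in\Pi$, let $\mathbb P_\pi$ be the law of the experiment under Bernoulli outcomes with mean $\tfrac12+\gamma\mathbf 1\{a=\pi(x)\}$. In this instance $\mathcal L(\widehat\pi)=\gamma\,\mathrm{dis}(\pi,\widehat\pi)$. By Markov's inequality,

$$\mathbb P_\pi\{\mathrm{dis}(\pi,\widehat\pi)\le\rho/2\}\ge3/4 .$$

Suppose $\pi_1,\dots,\pi_J\in\Pi$, with $J\ge2$, are pairwise more than $\rho$ apart and all lie within $2\rho$ of some $\pi_0\in\Pi$. The events $\{\mathrm{dis}(\pi_i,\widehat\pi)\le\rho/2\}$ are disjoint, so one of them has $\mathbb P_{\pi_0}$-probability at most $1/J$. For that $i$, data processing and (1) give

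$$
\tfrac16\log J\le\mathrm{kl}(\tfrac34\,\|\,\tfrac1J)\le\mathrm{KL}(\mathbb P_{\pi_i}\|\mathbb P_{\pi_0})\le T\cdot2\rho\cdot4\gamma^2=512\,Tr^2/\rho .
$$

The first inequality can be checked directly for $J=2$. For $J\ge3$ it follows from $\mathrm{kl}(\tfrac34\|\tfrac1J)\ge\tfrac34\log J-0.57$.

Thus every ball of radius $2\rho$ in $\Pi$ is covered by at most $\exp(3072\,Tr^2/\rho)$ balls of radius $\rho$ centered in $\Pi$. Apply this at the radii $\rho=2^j\cdot32r$, starting from a radius at which a single ball covers $\Pi$. We obtain a $32r$-cover $\Pi_0\subseteq\Pi$ with

$$\log|\Pi_0|\le\sum_{j\ge0}96\,Tr\,2^{-j}=192\,rT .$$

**Step 3: the learner.** Fix $\pi'\in\Pi_0$. For $\pi\in\Pi_0$, let $\delta$ be as in Step 1. Estimate $Q(\pi)-Q(\pi')$ by the sample mean $\widehat\Gamma(\pi)$ of the clipped inverse-propensity score

$$
Z=\frac{\delta(X,A)\,Y}{\max\{e(X,A),\beta\}}.
$$

The bias comes only from pairs $(x,a)$ with $e<\beta$, where $w=1$. It is therefore at most $\Delta(\pi,\pi')\le16r$ in absolute value.

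Also $|\beta Z|\le1$ and $\mathbb EZ^2\le\Delta(\pi,\pi')/\beta\le16r/\beta$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb E\exp\{\pm\beta(Z-\mathbb EZ)\}\le\exp(16r\beta).$$

The usual maximal inequality now gives

$$
\mathbb E\max_{\pi\in\Pi_0}\big|\widehat\Gamma(\pi)-Q(\pi)+Q(\pi')\big|\le32r+\frac{\log(2|\Pi_0|)}{n\beta}\le64r,
$$

because $n\ge T(1+192rT)\ge T\log(2|\Pi_0|)$.

Output a maximizer of $\widehat\Gamma$ over $\Pi_0$. Passing to the cover costs at most $32r$, and estimation costs at most $128r$. ∎

**Corollary 5.2 (the limit is attained).** *In the setting of Theorem 5.1, whenever $N_\infty(\varepsilon)$ is finite,*

$$N_1(160\varepsilon)\le\big\lceil N_\infty(\varepsilon)+192\,\varepsilon N_\infty(\varepsilon)^2\big\rceil .$$

*Conversely, for every $0<\varepsilon\le1/10240$ and every $k\ge2$, there are a finite class and a context distribution with*

$$
N_2(\varepsilon)\le C\,\frac k\varepsilon\log^4\frac k\varepsilon,
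\qquad
N_1(160\varepsilon)\ge c\,\frac{k^2}{\varepsilon},
$$

*where $c$ and $C$ are universal constants. For these examples, $N_1(160\varepsilon)$ is at least $\varepsilon N_2(\varepsilon)^2$ divided by a constant multiple of $\log^8(k/\varepsilon)$.*

*Proof.* The first statement is Theorem 5.1, applied with some $r<\varepsilon$.

For the second, take the running example with $k$ drugs and $k$ types. Give each type probability $\alpha/k$, where $\alpha=10240\,\varepsilon$. Put the remaining mass on one extra context, at which all policies use the same treatment. Here $\mathsf C_1=2k^2$ and $\mathsf C_2=2k$.

If $T\le2k^2/\alpha$, then Lemma 4.4 applies with $b=1$ and $\gamma=1/16$. It gives $\mathcal R_1(T)\ge\alpha\gamma/4=160\varepsilon$.

For the upper bound, run the experiment of Section 3 on the $k$ types and ignore the extra context. The groups now have total mass $\alpha$, so the Cauchy–Schwarz step in (6) gains a factor $\sqrt\alpha$. For $T\ge2k$, this gives

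$$\mathcal R_2(T)\le C\log^2(2T)\sqrt{\alpha k/T}+C/T,$$

which is below $\varepsilon$ at the stated sample size. ∎

## 6 Discussion

Steering overlap toward the optimal policy can be worth a polynomial factor in sample size, even in the worst case and without an outcome model. Our experiments achieve this by comparing whole families of policies through their best values, before learning any member of a family.

The results have three limitations. The logarithmic factors in Theorem 4.1 grow with the depth, so the rates are sharp only for fixed depth. The trial in Theorem 5.1 uses $P_X$ and loses a constant factor in accuracy. We also measure only the quality of the final policy, and not the outcomes of the units in the experiment.

Two questions remain open. We do not have a formula for $\mathcal R_\infty$ for an arbitrary class. We also do not know whether $b$ batches always come within about $K^{1/b}$ of the fully adaptive sample size, as they do for the nested classes of Theorem 4.3.
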